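# On the equivalence of extreme quantile extrapolation and Gaussian approximation in smooth models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We relate the estimation of quantiles beyond the sample to Gaussian approximation in Le Cam's sense. Consistency refers to the relative error on the tail probability, uniformly over the model. For any family of continuous distributions, if an $n$-sample is within distance $n^{-a}$ of some Gaussian shift experiment, then quantiles of order $n^{-p}$ can be consistently estimated for every $p<1+a$. The bound $1+a$ is sharp. A converse holds for every family with bounded location and scale whose log quantile densities are uniformly Hölder, of order larger than $1/2$, on the logit scale. Sampling from such a family is asymptotically equivalent to Gaussian white noise if and only if the quantiles of order $k/n$ can be consistently estimated, in both tails and for every $k>0$. For these families we also characterize the range of attainable exponents $p$.

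**Key-words:** Extreme quantiles, Le Cam distance, White noise, Hypercontractivity.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$, known to belong to a family $\mathcal F$ of continuous distributions. We ask for which families the quantile $q_{\alpha_n}=F^{-1}(1-\alpha_n)$ can be estimated when $\alpha_n\le 1/n$.

Girard and Diebolt (1998) studied the Exponential Tail (ET) estimator of Breiman, Stone and Kooperberg (1990). For the Normal, Lognormal and non-exponential Weibull laws, they found that its approximation error at order $n^{-p}$ can vanish only if $p=1$. Their analysis of the estimation error treats the excesses as exactly exponential, and they suggest Le Cam's theory as a way to justify this substitution. Two general questions arise. How far can one extrapolate in a given model, by any method? When can a sample, extremes included, be replaced by an ideal limiting model? We show that for smooth families and Gaussian limiting models, the two questions have the same answer.

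Put
$$\ell(t)=(1+e^{-t})^{-1},\qquad \Lambda_F=\ln\frac{F}{1-F},\qquad Q_F(t)=F^{-1}(\ell(t)).$$
We call $Q_F(t)$ the quantile of *level* $t$. The upper and lower quantiles of order $\alpha_n\to0$ have levels $\pm\ln(1/\alpha_n)+o(1)$. An estimator $\hat q$ is *consistent* at level $t_n$ if $\Lambda_F(\hat q)-t_n\to0$ in probability, uniformly on $\mathcal F$. In the upper tail this means $(1-F(\hat q))/\alpha_n\to1$. It implies $\hat q/q_{\alpha_n}\to1$ when $Q_F'/Q_F$ is ultimately bounded, as it is for the laws above.

The first question has mostly been treated for specified methods and tail conditions; see de Valk (2016) and Albert, Dutfoy and Girard (2020). On the second, Nussbaum (1996) and Brown, Carter, Low and Zhang (2004) proved equivalence with white noise for smooth densities bounded below on $[0,1]$. Mariucci (2015) allowed densities comparable to a known one. Ray and Schmidt-Hieber (2018, 2019) found how small Hölder densities on $[0,1]$ may be. In extreme value theory, Drees (2001) obtained local white noise limits. The closest result in spirit is that of Janssen and Marohn (1994): under monotone likelihood ratios, a limit experiment is Gaussian if and only if a fixed number of extremes asymptotically carries no information. Limit experiments involve finitely many distributions at a time, and Proposition 3.1 shows that such criteria cannot settle the global problem.

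Theorem 1 shows, assuming only continuity, that any Gaussian approximation yields an extrapolation method. The tool is hypercontractivity: rare Gaussian events are very sensitive to noise, so their probabilities can be estimated without ever observing them. Under the smoothness assumptions of Section 2, Theorem 2 gives the converse and Theorem 3 describes the attainable exponents $p$. No domain of attraction condition is used.

## 2 Assumptions and preliminary results

From Section 3.2 on, we assume that $Q=Q_F$ is $\mathcal C^1$ with $Q'>0$ and that, for some $\beta\in(1/2,1]$ and $L>0$ common to all $F\in\mathcal F$:

**(A1)** $|\ln Q'(t)-\ln Q'(s)|\le L|t-s|^\beta$ whenever $|t-s|\le1$.

**(A2)** $|Q(0)|+|\ln Q'(0)|\le L$.

The family is otherwise arbitrary. Supports may be unknown, and tails may be heavy, light or short. For $\beta=1$, (A1) amounts to the bound on $F(1-F)|f'|/f^2$ of Csörgő and Révész (1978), where $f=F'$. Every Weibull, Normal, Lognormal and Gamma law satisfies it.

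The letters $c,C$ denote positive constants which may change from line to line. They depend only on $(\beta,L)$, and are absolute where (A1)–(A2) are not assumed. Since $f(Q(t))=\ell'(t)/Q'(t)$, (A1) gives, for $I=[Q(s),Q(t)]$ with $0<t-s\le2$ and for $x,y\in I$,
$$|I|\asymp(t-s)Q'(s),\qquad F(I)\asymp(t-s)e^{-|s|},\qquad \Big|\ln\frac{f(x)}{f(y)}\Big|\le C\Big(\frac{(t-s)|x-y|}{|I|}\Big)^\beta. \tag{1}$$

**Extrapolation.** A level $t$ is *$(n,\varepsilon)$-estimable* if some estimator based on $n$ observations, possibly randomized, satisfies
$$\sup_{F\in\mathcal F}\mathbf P_F(|\Lambda_F(\hat q)-t|>\varepsilon)\le\varepsilon .$$
The extrapolation risk is
$$r_n=\inf\{\varepsilon\in(0,1]:\ \text{every level } |t|\le\ln(n/\varepsilon)\text{ is }(n,\varepsilon)\text{-estimable}\}.$$
We say that $\mathcal F$ *extrapolates to order $n^{-p}$* if, for each $\varepsilon>0$ and all large $n$, every level $|t|\le p\ln n$ is $(n,\varepsilon)$-estimable.

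**Experiments.** All experiments are indexed by $\mathcal F$. A Markov kernel $T$ simulates $\mathcal B=(B_F)$ from $\mathcal A=(A_F)$ with *error* $\sup_F\|TA_F-B_F\|$, where $\|P-P'\|=\sup_A|P(A)-P'(A)|$. The deficiency $\delta(\mathcal A,\mathcal B)$ is the infimum of these errors. The Le Cam distance $\Delta(\mathcal A,\mathcal B)$ is the larger of the two deficiencies (Le Cam and Yang, 1990).

We write $\mathcal E_n$ for the $n$-sample. For real $n>0$, $\mathcal P_n$ is the Poisson process with intensity $nf$, and $\mathcal G_n$ is the white noise
$$dY(x)=2\sqrt{nf(x)}\,dx+dW(x),\qquad x\in\mathbb R .$$
A *Gaussian shift* is any family $\mathcal N(\mu_F,I)$ on $\mathbb R^{\mathbb N}$, the map $F\mapsto\mu_F$ being arbitrary. White noise, written in an orthonormal basis, is one example. Put
$$\Delta_n=\Delta(\mathcal E_n,\mathcal G_n),\qquad \Delta_n^*=\inf\{\Delta(\mathcal E_n,\mathcal G):\mathcal G\text{ a Gaussian shift}\},$$
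so that $\Delta_n^*\le\Delta_n$ whenever densities exist.

Let $H(f,g)=\|\sqrt f-\sqrt g\|_2$. We use three standard facts about $\mathcal P_n$ and $\mathcal G_n$.

- Each is exactly equivalent to a product of independent copies whose sizes add up to $n$.
- Restrictions to disjoint sets are independent.
- Replacing $f$ by an integrable $g\ge0$ changes either law by at most $\sqrt n\,H(f,g)$, since the Hellinger affinity is $\exp(-nH^2/2)$.

The lemmas are proved in the appendices.

**Lemma 2.1** *If $F$ is continuous and $0<\varepsilon\le1$, the empirical quantile $\hat q$ of level $t$ satisfies $\mathbf P_F(|\Lambda_F(\hat q)-t|>\varepsilon)\le Ce^{|t|}/(n\varepsilon^2)$.*

**Lemma 2.2** *We have $r_n\to0$ if and only if the upper and lower quantiles of order $k/n$ can be consistently estimated for every $k>0$.*

We rely on two published results.

**Proposition 2.1** (Nelson, 1973) *Let $Z,Z'$ be independent $\mathcal N(0,I)$ sequences, $0\le\rho\le1$, and $U_\rho\varphi(z)=\mathbf E\varphi(\rho z+\sqrt{1-\rho^2}Z')$. Then $\|U_\rho\varphi(Z)\|_2\le\|\varphi(Z)\|_{1+\rho^2}$.*

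**Proposition 2.2** (Brown et al., 2004, Theorem 3) *For each integer $k_0\ge0$ there are kernels, in both directions, between the Poisson process with intensity $\nu g$ and the white noise $2\sqrt{\nu g}\,dx+dW$ on $[0,1]$, with the following property. For $\nu>0$ and a probability density $g\ge\varepsilon_0$ with Haar coefficients $\theta_{k,l}$, their squared errors are at most*
$$C(\varepsilon_0)\Big(\frac{4^{k_0}}{\nu}+\sum_{k\ge k_0}2^k\sum_l\theta_{k,l}^2+\frac{\nu}{4^{k_0}}\sum_{k\ge k_0}2^{3k}\sum_l\theta_{k,l}^4\Big).$$

We have normalized the noise to unit level. The maps (2.6) and (2.9) of that paper then depend on $k_0$ only, and not on the Poisson mean $\nu$.

## 3 Main results

### 3.1 Gaussian approximation implies extrapolation

**Theorem 1** *Let $\mathcal F$ be any family of continuous distributions.*

*(i) For all integers $1\le m\le n$,*
$$r_n\le C\big[(m/n)^{1/4}+(n/m)^{1/2}(\Delta_m^*)^{1/2}\big]. \tag{2}$$
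*In particular, $\Delta_n^*\to0$ implies $r_n\to0$.*

*(ii) If $\Delta_n^*\le n^{-a+o(1)}$ with $a>0$, then $\mathcal F$ extrapolates to order $n^{-p}$ for every $p<1+a$.*

*(iii) For every $a>0$ there is a family with $\Delta^*_n\le n^{-a+o(1)}$ in which, for each $p>1+a$, the upper quantile of order $n^{-p}$ has no consistent estimator.*

Thus, if the barrier $p=1$ holds for all estimators in a model, no Gaussian experiment approximates that model at a polynomial rate.

**Proof.**

**Step 1.** We first estimate the probability of a rare event generated from a Gaussian observation.

**Lemma 3.1** *Let $T$ be a kernel from $\mathbb R^{\mathbb N}$ to any measurable space, $R\ge1$, and $\bar Y\sim\mathcal N(\mu,I/R)$. Put $\Pi=T\mathcal N(\mu,I)$ and $\hat\Pi=T\mathcal N(\bar Y,(1-1/R)I)$. If $\Pi(A)>0$, then*
$$\mathbf E\big(\hat\Pi(A)/\Pi(A)-1\big)^2\le\Pi(A)^{-2/R}-1 .$$

Here $\hat\Pi$ is the classical Rao–Blackwell estimator of a Gaussian probability (Kolmogorov, 1950). It needs only $R\gg\ln(1/\Pi(A))$ replications, in any dimension, whereas counting occurrences of $A$ needs $R\gg1/\Pi(A)$.

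**Step 2.** We apply this to the maximum of a simulated sample.

**Lemma 3.2** *Let $T$ map an observation $\mathcal N(\mu_F,I)$ to a vector $X^*\in\mathbb R^m$. Let $t\ge\ln m$ and $0<\varepsilon\le1$. Suppose that, for all $F\in\mathcal F$,*
$$\Big|\frac{\mathbf P_F(\max_iX_i^*>x)}{1-F(x)^m}-1\Big|\le\frac{\varepsilon}{50}\quad\text{whenever }|\Lambda_F(x)-t|\le\varepsilon. \tag{3}$$
*Then, for $R\ge1$, some function $\hat q$ of $\bar Y\sim\mathcal N(\mu_F,I/R)$ satisfies*
$$\sup_F\mathbf P_F(|\Lambda_F(\hat q)-t|>\varepsilon)\le C\,\frac{1+t-\ln m}{R\varepsilon^2}. \tag{4}$$
*Condition (3) holds if $T$ simulates $\mathcal E_m$ with error at most $c\,\varepsilon me^{-t}$.*

The symmetric statement, with the minimum, covers $t\le-\ln m$.

**Step 3. Proof of (i) and (ii).** Let $\delta>\Delta_m^*$ and $R=\lfloor n/m\rfloor$. Choose a Gaussian shift, and kernels to and from $\mathcal E_m$, with errors at most $\delta$. Convert $R$ disjoint subsamples of size $m$ into Gaussian observations and average them. This simulates $\bar Y$ with error at most $R\delta$. Hence a level with $|t|\ge\ln m$ and $\delta\le c\,\varepsilon me^{-|t|}$ can be estimated within $\varepsilon$, with failure probability at most
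$$R\delta+C(1+|t|-\ln m)/(R\varepsilon^2). \tag{5}$$
For $|t|\le\ln m$, Lemma 2.1 gives the failure probability $C/(R\varepsilon^2)$.

For (i), take $\varepsilon=C_1[(m/n)^{1/4}+(n\delta/m)^{1/2}]$ with $C_1$ large. We may assume $\varepsilon\le1$. If $\ln m\le|t|\le\ln(n/\varepsilon)$, then $\varepsilon me^{-|t|}\ge\varepsilon^2m/n\ge C_1^2\delta$, so (5) applies. Moreover, $1+|t|-\ln m\le C(n/m)^{1/4}$. All failure probabilities are therefore at most
$$\varepsilon^2/C_1^2+C(m/n)^{3/4}\varepsilon^{-2}\le\varepsilon .$$
Letting $\delta\downarrow\Delta_m^*$ proves (2). If $\Delta_n^*\to0$, take $m=\lfloor n/D\rfloor$ and let $n$, then $D$, tend to infinity.

For (ii), fix $\varepsilon$ and take $m=\lfloor n/\ln^2n\rfloor$ and $\delta=n^{-a+o(1)}$. Then $\delta=o(mn^{-p})$, and (5) tends to $0$ uniformly over $\ln m\le|t|\le p\ln n$.

**Step 4. Proof of (iii).** Let $p_0=1+a$ and $\Theta=\{0\}\cup\{2^{-k}:k\ge1\}$. Put $z_\theta=(4p_0\ln(1/\theta))^{1/2}$, $z_0=\infty$, and $g_\theta(z)=z+(z-z_\theta)_+$. Let $F_\theta$ be the law of $g_\theta(Z)$, where $Z\sim\mathcal N(\theta,1)$. We compare the sample $(g_\theta(Z_i))_{i\le n}$ with the Gaussian shift $(Z_i)_{i\le n}$.

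The two samples have the same signs. By Hoeffding's inequality, the signs estimate $\theta$ within $\tau_n=n^{-1/2}\ln n$, except with probability smaller than any power of $n$. Round this estimate to the nearest point $\hat\theta\in\Theta$. Then either $\hat\theta=\theta$, or both are at most $4\tau_n$. In the second case $g_\theta$ and $g_{\hat\theta}$ both fix every $Z_i$, unless $\max_i Z_i>z_{4\tau_n}$. For $\theta\le4\tau_n$, this event has probability at most $n^{1-p_0+o(1)}$. Applying $g_{\hat\theta}$ or its inverse therefore shows that $\Delta_n^*\le n^{-a+o(1)}$.

Now take $\theta_n\in\Theta$ with $\theta_n\asymp n^{-1/2}$. The samples from $F_0$ and $F_{\theta_n}$ cannot be consistently distinguished, because the corresponding Gaussian samples cannot. Their quantiles at levels $p\ln n+O(1)$ are respectively equivalent to
$$\sqrt{2p\ln n}\qquad\text{and}\qquad\big(2-\sqrt{p_0/p}\,\big)\sqrt{2p\ln n}.$$
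A consistent estimator would distinguish them. □

### 3.2 Extrapolation implies Gaussian approximation

**Theorem 2** *Under (A1)–(A2), the following are equivalent.*

*(a) For every $k>0$, the upper and lower quantiles of order $k/n$ can be consistently estimated.*

*(b) The sample is asymptotically equivalent to white noise: $\Delta_n\to0$.*

*(c) $\delta(\mathcal G_n,\mathcal E_n)\to0$.*

*(d) There are an integer $D$ and Gaussian shifts $\mathcal G_n'$ such that $\delta(\mathcal E_{Dn},\mathcal G_n')\to0$ and $\delta(\mathcal G_n',\mathcal E_n)\to0$.*

*Moreover, for all integers $1\le m\le n$,*
$$\Delta_n\le C\big[(m/n)^{c}+(n/m)^{1/2}r_m^{1/4}\big]. \tag{6}$$

By (d), a comparison with any Gaussian shift, at any constant cost in sample size, already forces equivalence with white noise at no cost. Inequalities (2) and (6) also link the rates. If one of $r_n$, $\Delta_n^*$, $\Delta_n$ is bounded by a negative power of $n$, so are the other two, and the same holds for powers of $\ln n$. To see this, take $n/m$ to be a small power of $n$ or of $\ln n$. We do not claim that the exponents in (2) and (6) are optimal.

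**Proof.** The tails will be generated from the assumed quantile estimator, and the rest will be converted by Proposition 2.2. The two-stage localization in Step 4 follows Nussbaum (1996).

**Step 1.** For $J\ge1$, call $u=(u_j)_{|j|\le J}$ a *$J$-grid* for $F$ if $|\Lambda_F(u_j)-j|\le1/4$ for all $j$. The interval $S_u=[u_{-J},u_J]$ then satisfies $F(S_u^c)\le Ce^{-J}$.

**Lemma 3.3** *From any one of $\mathcal E_n$, $\mathcal P_n$, $\mathcal G_n$, one can compute a vector which is a $J$-grid with probability at least $1-Ce^J/n$.*

**Lemma 3.4** *Let $\kappa=(2\beta-1)/(4\beta+2)$. There are kernels, in both directions, between the restrictions of $\mathcal P_n$ and $\mathcal G_n$ to $S_u$. They depend measurably on $u$, and their errors are at most $C(e^J/n)^\kappa$ for every $F$ for which $u$ is a $J$-grid.*

**Step 2.** The next comparisons do not require (a).

**Lemma 3.5** *(i) For $1\le m\le n$, both $\delta(\mathcal G_n,\mathcal E_m)$ and $\delta(\mathcal E_n,\mathcal G_m)$ are at most $C(m/n)^c$.*

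*(ii) $\Delta(\mathcal E_n,\mathcal P_n)\le Cn^{-c}$.*

**Step 3.** Quantile estimates yield an estimate of the density in the tails.

**Lemma 3.6** *If $r_m<\varepsilon$, there is an integrable estimator $\hat f\ge0$, based on $\mathcal E_m$, such that for every $F\in\mathcal F$, with probability at least $1-C\varepsilon^{1/4}$,*
$$m\int_{\{|\Lambda_F|\ge\ln m+1\}}\big(\sqrt{\hat f}-\sqrt f\big)^2\le C\varepsilon^{1/2}. \tag{7}$$

The domain of integration includes the points outside the support, where $|\Lambda_F|=\infty$.

**Step 4. Proof of (6).** Put $R=n/m$, which we may assume large. Let $J=\lfloor\ln(n/\sqrt R)\rfloor$, so that $J\ge\ln m+2$, and let $\varepsilon>r_m$. We claim that, for $\mathcal A=\mathcal P_{n/2}$ and for $\mathcal A=\mathcal G_{n/2}$,
$$\Delta(\mathcal A\otimes\mathcal P_{n/2},\ \mathcal A\otimes\mathcal G_{n/2})\le C(R^{-c}+R^{1/2}\varepsilon^{1/4}). \tag{8}$$

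Keep the observation of $\mathcal A$ and use it twice. First compute $u$ by Lemma 3.3. Then simulate $\mathcal E_m$ and compute $\hat f$ by Lemma 3.6. The simulation has error at most $CR^{-c}$: use Lemma 3.5(i) for white noise, and select $m$ points at random for the Poisson process. By the union bound, $u$ is a $J$-grid and (7) holds, except with probability $C(R^{-c}+\varepsilon^{1/4})$.

Condition on the first observation and on such a pair $(u,\hat f)$. The second observation is independent of them. On $S_u$, convert it by Lemma 3.4, with error at most $CR^{-\kappa/2}$. Outside $S_u$, discard it and simulate the target experiment with $\hat f$ in place of $f$. Since $S_u^c\subset\{|\Lambda_F|\ge\ln m+1\}$, (7) bounds the cost of this replacement by $CR^{1/2}\varepsilon^{1/4}$. The construction works in both directions, which proves (8).

Two applications of (8) lead from $\mathcal P_{n/2}\otimes\mathcal P_{n/2}$ to $\mathcal P_{n/2}\otimes\mathcal G_{n/2}$, and then to $\mathcal G_{n/2}\otimes\mathcal G_{n/2}$. Together with Lemma 3.5(ii), this gives (6).

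**Step 5. End of the proof of Theorem 2.** Lemma 2.2 and (6) show that (a) implies (b): take $m=\lfloor n/R\rfloor$ and let $n$, then $R$, tend to infinity. Clearly (b) implies (c) and (d).

Assume (c) or (d), and fix $\varepsilon\in(0,1]$. Under (c), choose $D$ so that the bound $CD^{-c}$ of Lemma 3.5(i) is smaller than $\varepsilon/2$. Let $R$ be a fixed large integer and $m=\lfloor n/(DR)\rfloor$. For large $n$, we can simulate from $\mathcal E_n$ the variable $\bar Y$ of Lemma 3.2 with error at most $\varepsilon/2$. Under (c), simulate $\mathcal G_{Rm}$ and divide by $\sqrt R$. Under (d), average $R$ simulated copies of $\mathcal G_m'$.

For $\ln m\le|t|\le\ln(n/\varepsilon)$, the quantity $me^{-|t|}$ is bounded below, so (3) holds for large $n$. The failure probability is then at most
$$\varepsilon/2+C\big(1+\ln(2DR/\varepsilon)\big)/(R\varepsilon^2),$$
which is below $\varepsilon$ if $R$ is large enough. Lemma 2.1 covers $|t|\le\ln m$. Thus $r_n\to0$, which is (a). □

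### 3.3 The range of extrapolation

Total variation ignores rare events, so Theorem 2 describes only the first steps beyond the sample. The full range is obtained by tracking relative errors.

Say that white noise has *depth $a$* for $\mathcal F$ if there are kernels simulating $\mathcal E_n$ from $\mathcal G_n$, with error tending to $0$, whose output $X^*$ satisfies
$$\frac{\mathbf P_F(\max_iX_i^*>x)}{\mathbf P_F(\max_iX_i>x)}\to1,\qquad\frac{\mathbf P_F(\min_iX_i^*<x)}{\mathbf P_F(\min_iX_i<x)}\to1 .$$
Each limit is required uniformly over the pairs $(F,x)$ for which the denominator is at least $n^{-a}$.

**Theorem 3** *Assume (A1)–(A2), and let $a>0$ and $p>1$.*

*(i) If white noise has depth $a$ and $p<1+a$, then $\mathcal F$ extrapolates to order $n^{-p}$.*

*(ii) If $\mathcal F$ extrapolates to order $n^{-p}$ and $1+a<p$, then white noise has depth $a$.*

*Hence some $p>1$ is attainable if and only if some depth $a>0$ is, and then $\sup p=1+\sup a$.*

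**Proof.** Either hypothesis gives $\Delta_n\to0$, by Theorem 2. Let $R=\lceil\ln^2n\rceil$ and $m=\lfloor n/R\rfloor$.

**Step 1. Proof of (i).** Simulate $\mathcal G_{Rm}$ from $\mathcal E_n$ with vanishing error, and divide by $\sqrt R$. Fix $\varepsilon$. Since $mn^{-p}\gg m^{-a}$, the depth assumption at size $m$ gives (3) for $\ln m\le|t|\le p\ln n$ and large $n$. Conclude by (4) and Lemma 2.1.

**Step 2. A reliable estimator.** We turn to (ii). Let $X'$ be a simulation of $\mathcal E_n$ from $\mathcal G_n$, with error $\delta_n\to0$. Choose $\varepsilon=\varepsilon_n\to0$ such that $\varepsilon\ge1/\ln n$, $\varepsilon^2\ge\delta_n$, and all levels $|t|\le p\ln m$ are $(m,\varepsilon)$-estimable.

Split the same white noise into $R$ independent copies of $\mathcal G_m$, and simulate $\mathcal E_m$ from each. For every $t\in\varepsilon\mathbb Z$ with $|t|\le p\ln m$, take a median of the $R$ estimates of level $t$. For arbitrary real $t$, let $\hat Q(t)$ be the median obtained at the nearest of these $O(\ln^2n)$ levels. By Hoeffding's inequality, the event
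$$\Omega=\{|\Lambda_F(\hat Q(t))-t|\le2\varepsilon\text{ for all }|t|\le p\ln m\}$$
fails with probability smaller than any power of $n$, uniformly in $F$.

**Step 3. Correction of the tails.** Let $\tau=\ln(n/\varepsilon)$. Draw $\xi_1,\dots,\xi_n$ i.i.d. with distribution function $\ell$, independently of everything else, and put
$$X_i^*=\begin{cases}\hat Q(\xi_i)&\text{if }|\xi_i|>\tau,\\ X_i'&\text{if }|\xi_i|\le\tau\text{ and }\hat Q(-\tau)\le X_i'\le\hat Q(\tau),\\ \hat Q(0)&\text{otherwise.}\end{cases}$$
Then $X^*=X'$ except with probability $O(\varepsilon)$, so $X^*$ simulates $\mathcal E_n$ with error $O(\varepsilon)$.

By symmetry we consider only the maximum. Write $s=\Lambda_F(x)$, $\psi(s)=1-\ell(s)^n$ and $\pi=\mathbf P_F(\max_i X_i^*>x)$. Suppose that $\psi(s)\ge n^{-a}$, so that $s\le(1+a)\ln n<p\ln m-1$ for large $n$. There are three cases.

– If $\psi(s)\ge\sqrt\varepsilon$, then $\pi/\psi(s)=1+O(\sqrt\varepsilon)$.

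– If $s\ge\tau+3\varepsilon$, then on $\Omega$ only the values $\hat Q(\xi_i)$ can exceed $x$. Hence
$$\psi(s+2\varepsilon)-\mathbf P(\Omega^c)\le\pi\le\psi(s-2\varepsilon)+\mathbf P(\Omega^c).$$
Since $|(\ln\psi)'|\le1$, we get $\pi/\psi(s)\to1$.

– Otherwise $s<\tau+3\varepsilon$ and $c\varepsilon\le\psi(s)<\sqrt\varepsilon$, so that $\psi(s)\sim ne^{-s}$. Let $B_1$ be the event that $s<\Lambda_F(X_i')\le\tau$ for some $i$, and let $B_2=\{\max_i\xi_i>\tau\}$. Discard $\Omega^c$ and the event that some $\Lambda_F(X_i')$ or $\xi_i$ is within $5\varepsilon$ of $\tau$; their probability is $O(\varepsilon^2)$. Discard also $B_1\cap\{\max_i|\xi_i|>\tau\}$, which has probability $O(\varepsilon\psi(s))$ by independence. On what remains, $\{\max_i X_i^*>x\}$ is the disjoint union of $B_1$ and $B_2$. Thus
$$\pi=n(e^{-s}-e^{-\tau})_++ne^{-\tau}+o(\psi(s))\sim\psi(s).$$

All these estimates are uniform in $(F,x)$. □

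### 3.4 Finite subfamilies

The obstruction in Theorem 2 can be invisible on every subfamily of bounded size, even one which varies with $n$.

**Proposition 3.1** *There is a family satisfying (A1)–(A2) with $\beta=1$ such that $\Delta_n^*\not\to0$, although for every integer $d$,*
$$\sup\{\Delta_n(\mathcal F'):\mathcal F'\subset\mathcal F,\ |\mathcal F'|\le d\}\to0 .$$

In the example, given in the appendices, a change in the tail comes with a small bump in the centre of the distribution. The bump is detectable when it has few possible positions, but not when it has many.

## Appendices

### Proof of Lemma 2.1

An error larger than $\varepsilon$ forces the empirical distribution function to differ from $F$ by at least $c\varepsilon e^{-|t|}$ at $Q_F(t-\varepsilon)$ or at $Q_F(t+\varepsilon)$. Its variance at these points is at most $Ce^{-|t|}/n$. Apply Chebyshev's inequality. □

### Proof of Lemma 2.2

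The direct implication is immediate. Conversely, fix $\varepsilon\in(0,1]$. Choose $m_0\ge2/\varepsilon$ such that the levels $\pm\ln(m/\varepsilon)$ are $(m,\varepsilon/2)$-estimable for all $m\ge m_0$. Every level with $\ln(m_0/\varepsilon)\le|t|\le\ln(n/\varepsilon)$ is within $\varepsilon/2$ of one of these with $m\le n$, and is therefore $(n,\varepsilon)$-estimable. For large $n$, Lemma 2.1 covers $|t|\le\ln(m_0/\varepsilon)$. □

### Proof of Lemma 3.1

Let $\varphi(z)=T(\mu+z,A)\in[0,1]$ and $\rho=R^{-1/2}$, and write $\bar Y=\mu+\rho Z$. Then $\hat\Pi(A)=U_\rho\varphi(Z)$, whose mean is $\mathbf E\varphi(Z)=\Pi(A)$. Since $\varphi^{1+\rho^2}\le\varphi$, Proposition 2.1 gives
$$\mathbf E\,\hat\Pi(A)^2\le\Pi(A)^{2/(1+\rho^2)}=\Pi(A)^{2-2/(R+1)}\le\Pi(A)^{2-2/R}.\qquad\square$$

### Proof of Lemma 3.2

Let $\psi(s)=1-\ell(s)^m$. We have
$$-\psi'(s)=m\ell(-s)\ell(s)^m\le\psi(s)\le m\ell(-s).$$
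For $s\ge\ln m-1$, we also have $\ell(s)^m\ge\exp(-me^{-s})\ge1/16$. On this range, therefore,
$$\psi(s)\ge cme^{-s}\qquad\text{and}\qquad(\ln\psi)'(s)\le-1/16. \tag{9}$$
The first inequality proves the last assertion of the lemma.

With $\Pi$ and $\hat\Pi$ as in Lemma 3.1, put $A_x=\{y\in\mathbb R^m:\max_i y_i>x\}$ and
$$\hat q=\inf\{x:\hat\Pi(A_x)\le\psi(t)\}.$$
Let $x_\pm=Q_F(t\pm\varepsilon)$, and suppose that both ratios $\hat\Pi(A_{x_\pm})/\Pi(A_{x_\pm})$ are within $\varepsilon/50$ of $1$. By (3) and (9),
$$\hat\Pi(A_{x_+})\le(1+\varepsilon/50)^2e^{-\varepsilon/16}\psi(t)<\psi(t)<(1-\varepsilon/50)^2e^{\varepsilon/16}\psi(t)\le\hat\Pi(A_{x_-}).$$
Hence $x_-\le\hat q\le x_+$.

Put $b=1+t-\ln m$. We may assume $b\le R$, since (4) is trivial otherwise. By (3) and (9), $\ln(1/\Pi(A_{x_\pm}))\le Cb$. Lemma 3.1 then bounds the variance of each ratio by $Cb/R$, and Chebyshev's inequality gives (4). □

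### Proof of Lemma 3.3

For $\mathcal E_n$, sum the bounds of Lemma 2.1 over $|j|\le J$. For $\mathcal P_n$, do the same given the number of points, which is at least $n/2$ except with probability $4/n$. For $\mathcal G_n$, we build the grid outwards from the centre.

*Compactness.* Let $F$ satisfy (A1)–(A2), let $j\ge1$, and let $u_{j-1},u_j$ satisfy the inequalities defining a grid. Put $\sigma=u_j-u_{j-1}$ and
$$h(y)=e^j\sigma f(u_j+\sigma y)\mathbf 1_{y>0}.$$
Let $\mathcal H$ consist of all these functions and of all the densities $f$ themselves. We show that $\mathcal H$ is relatively compact in $L^1$.

The function $h$ is the density of the image of the measure $w(s)\mathbf 1_{s>s_0}\,ds$ under the map $q$, where
$$w(s)=e^j\ell'(j+s)\le e^{-s},\qquad s_0=\Lambda_F(u_j)-j,\qquad q(s)=\frac{Q_F(j+s)-u_j}{\sigma}.$$
By (1), $q(0)$ and $\ln q'(0)$ are bounded. By (A1), the functions $\ln q'$ are equicontinuous. From any sequence we can therefore extract a subsequence along which $s_0$ converges and $w$, $q$, $\ln q'$ converge locally uniformly. The corresponding functions $h$ converge pointwise in the interior of the support of the limiting image measure, and their integrals converge to its mass. Scheffé's lemma gives convergence in $L^1$. The same argument, with (A2), applies to the densities $f$.

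Hence, for any $\eta>0$, $\mathcal H$ has a finite $\eta$-net for the distance $H$. Suppose we observe white noise with drift $2\sqrt{Nh}$, where $h\in\mathcal H$, and let $\hat h$ maximize the likelihood over the net. A point farther than $2\eta$ from $h$ is preferred to a point within $\eta$ with probability at most $e^{-N\eta^2/2}$. The integrals of the elements of $\mathcal H$ are bounded, so
$$\|\hat h-h\|_1\le C\eta\quad\text{except with probability }C(\eta)/N. \tag{10}$$

*Recursion.* Fix $\eta$ sufficiently small. Split $\mathcal G_n$ into one copy of size $n/2$ and, for each tail, copies of sizes $n_j=2^{j-J}n/4$, $1\le j<J$. By (10) with $h=f$, the first copy gives valid points $u_{-1},u_0,u_1$, except with probability $C/n$.

Given valid $u_{j-1},u_j$, restrict the copy of size $n_j$ to $(u_j,\infty)$, rescale it, and complete it by pure noise on the negative half-line. The result has drift $2\sqrt{Nh}$ with $N=n_je^{-j}$. Choose $y>0$ such that $\int_y^\infty\hat h=e^j\ell(-j-1)$, and set $u_{j+1}=u_j+\sigma y$. Recall that
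$$\int_y^\infty h=e^j\big(1-F(u_j+\sigma y)\big).$$
On the event in (10), such a $y$ therefore exists and $|\Lambda_F(u_{j+1})-j-1|\le1/4$. If a step cannot be carried out, return an arbitrary vector.

The lower tail is symmetric. The total failure probability is at most
$$\frac Cn+C\sum_{j<J}\frac{e^j}{n_j}\le\frac{Ce^J}{n},$$
because $e>2$. □

### Proof of Lemma 3.4

Rescale the block $[u_j,u_{j+1}]$ to $[0,1]$. By (1), the intensity becomes $\nu g$, where $\nu\asymp ne^{-|j|}$ and $g$ is a probability density with $g\ge c$ and $|g(x)-g(y)|\le C|x-y|^\beta$. Thus $|\theta_{k,l}|\le C2^{-k(\beta+1/2)}$. Since $\beta>1/2$, the bound of Proposition 2.2 is at most
$$C\big(4^{k_0}/\nu+2^{k_0(1-2\beta)}+\nu2^{-4\beta k_0}\big).$$
We may assume $n\ge e^J$. Choose $2^{k_0}\asymp(ne^{-|j|})^{1/(2\beta+1)}$, which does not depend on $F$. The error on the block is then at most $C(e^{|j|}/n)^\kappa$. The blocks are independent, so it remains to sum over $j$. The kernels depend on $u$ only through the rescalings. □

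### Proof of Lemma 3.5

(i) We may assume that $K=(n/m)^{1/2}$ is large. Let $J=\lfloor\ln(n/K)\rfloor$, and use half of the data to compute a $J$-grid. This fails with probability at most $C/K$. When it succeeds, $mF(S_u^c)\le C/K$.

Starting from white noise, convert the other half into $\mathcal P_{n/2}$ on $S_u$, with error $CK^{-\kappa}$. There are at least $m$ points, except with probability $C/n$. Select $m$ of them in random order. They are i.i.d. from $F$ conditioned on $S_u$, and their joint law is within $mF(S_u^c)$ of $F^{\otimes m}$.

Starting from the sample, extract $\mathcal P_{n/4}$ from the other half, with error $C/n$. Convert it into white noise on $S_u$, and reduce its size to $m$ by splitting. Complete it by pure noise outside $S_u$, which costs at most $(mF(S_u^c))^{1/2}$.

(ii) We generate the missing observations from a density estimate, as in Le Cam (1974) and Nussbaum (1996). Use $\lfloor n/4\rfloor$ observations to compute a $J$-grid with $J=\lfloor\frac23\ln n\rfloor$. This fails with probability at most $Cn^{-1/3}$. Cut each block into $M=\lceil n^{1/(2\beta+1)}\rceil$ equal cells. Let $\tilde f$ be the histogram of $\lfloor n/4\rfloor$ further observations on these cells, with $\tilde f=0$ outside $S_u$.

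A cell with probability $P$ and empirical frequency $\hat P$ satisfies
$$\mathbf E(\sqrt{\hat P}-\sqrt P)^2\le\mathbf E(\hat P-P)^2/P\le C/n.$$
Given a valid grid, (1) therefore yields
$$\mathbf EH^2(\tilde f,f)\le C\big(e^{-J}+M^{-2\beta}+JM/n\big)\le Cn^{-2\beta/(2\beta+1)}\ln n .$$
Normalizing $\tilde f$ to a probability density, chosen arbitrarily if $\tilde f=0$, at most doubles $H$.

Let $N$ be Poisson with mean $n$. To pass from $n$ observations to $N$, or back, delete the surplus or draw the missing observations from $\tilde f$. This is possible when $N\ge n/2$. Given $N$ and $\tilde f$, it costs at most $|N-n|^{1/2}H(\tilde f,f)$. The total error is at most
$$Cn^{-1/3}+Cn^{1/4-\beta/(2\beta+1)}\sqrt{\ln n}\le Cn^{-c},$$
since $\beta>1/2$. □

### Proof of Lemma 3.6

We may assume that $\varepsilon$ is small. Put $w=\sqrt\varepsilon$ and $t_i=\ln m+iw$ for $1\le i\le I=\lfloor\ln(1/\varepsilon)/w\rfloor$. All the levels $\pm t_i$ are $(m,\varepsilon)$-estimable. Their estimators are simultaneously accurate within $\varepsilon$, except with probability $2I\varepsilon\le C\varepsilon^{1/4}$. On this event they are correctly ordered; if they are not ordered, set $\hat f=0$.

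Writing $\hat q_i$ for the estimator of level $t_i$, put
$$\hat f=\frac{\ell(t_{i+1})-\ell(t_i)}{\hat q_{i+1}-\hat q_i}\quad\text{on }(\hat q_i,\hat q_{i+1}],\qquad1\le i<I.$$
Define $\hat f$ symmetrically in the lower tail, and as $0$ elsewhere.

The numerator equals the probability of the cell up to a factor $1+O(\varepsilon/w)$. By (1), $f$ varies over the cell by a factor $1+O(w^\beta)$. Hence $\hat f/f=1+O(\varepsilon^{\beta/2})$ on the cells, whose total probability is at most $C/m$. The rest of $\{|\Lambda_F|\ge\ln m+1\}$ lies beyond the outermost cells and has probability at most $C\varepsilon/m$. The left side of (7) is thus at most $C\varepsilon^\beta\le C\varepsilon^{1/2}$. □

### Proof of Proposition 3.1

Let $\varphi\ne0$ be smooth, supported in $(0,1)$, with $\int\varphi=0$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Constants in this proof may depend on $\varphi$ and $\chi$. Let $k$ range over the sufficiently large powers of $2$, and put $n_k=\lceil k^5\sqrt{\ln k}\rceil$. For $0\le i<k$, let $F_{k,i}$ be the law of $X+\chi(X-\ln n_k)$, where $X$ has density
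$$g_{k,i}(x)=\ell'(x)+k^{-2}\varphi(kx-i).$$
The family $\mathcal F$ consists of these laws and of the logistic law $\ell$, to which we assign the index $k=\infty$. On $[0,1]$ the densities are bounded below and have bounded derivatives. For $t\notin[0,1]$ we have $Q(t)=t+\chi(t-\ln n_k)$. Hence (A1)–(A2) hold with $\beta=1$.

*The whole family.* Take $n=n_k$. The bumps have disjoint supports and zero integrals. The chi-square divergence of $k^{-1}\sum_ig_{k,i}^{\otimes n}$ from the logistic sample is therefore at most
$$k^{-1}(1+Ck^{-5})^{n_k}\le k^{-1}e^{C\sqrt{\ln k}}\to0.$$
The laws $F_{k,i}^{\otimes n}$ and $g_{k,i}^{\otimes n}$ coincide on the event $\{\max_j X_j\le\ln n\}$, whose logistic probability tends to $1/e$. So no test consistently separates $\ell$ from $\{F_{k,i}:0\le i<k\}$.

Near the level $\ln n+2$, however, $Q(t)=t$ for the former law and $Q(t)=t+1$ for the latter ones. A consistent quantile estimator would provide such a test. Thus $r_n\not\to0$, and $\Delta_n^*\not\to0$ by Theorem 1.

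*Finite subfamilies.* Let $|\mathcal F'|\le d$, let $\hat F$ maximize the likelihood over $\mathcal F'$, and put $\omega_n=(\ln n)^{1/4}$. A given density $g$ is preferred to the true density $f$ with probability at most $\exp(-nH^2(f,g)/2)$. Except with probability $de^{-\omega_n/2}$, the Hellinger distance between $\hat F$ and $F$ therefore satisfies $H^2\le\omega_n/n$. We work on this event.

For $t\in[0,1]$, we have $|\Lambda_F(Q_{\hat F}(t))-t|\le CH\to0$. If $F$ and $\hat F$ have the same index $k$, the error is zero at every other level. Otherwise, let $k$ be the smaller index. Comparing the $L^2$ norms of the bumps gives $H^2\ge ck^{-5}$, so that
$$n_k\ge cn\sqrt{\ln n}/\omega_n=cn\,\omega_n .$$
The error is then zero at all levels $t\le\ln(cn\omega_n)$ outside $[0,1]$.

Hence $r_n(\mathcal F')\to0$ uniformly in $\mathcal F'$. The constants in (6) depend only on $(\beta,L)$, so $\Delta_n(\mathcal F')\to0$ uniformly as well. □
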